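# MiSTA with a Timeout: The Optimal Age of Information with One Mini Slot and Vanishing Access Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mini Slotted Threshold ALOHA (MiSTA), due to Ahmetoglu, Yavascan and Uysal, keeps the average Age of Information (AoI) of $n$ sources at $0.9641n$. We determine how far this can be lowered by *diffuse* policies, in which a source's probability of using a slot, given the past, vanishes as $n$ grows. As in MiSTA, mini slot feedback reaches only the sources that transmitted. The optimal scaling is $\frac12e^{1-1/e}n\approx0.9408n$ with one mini slot and $en/2$ with none. The lower bounds allow arbitrary memory. Both values are approached by a policy in which a source remembers only its age and becomes almost silent after a timeout. This policy settles from any initial state in $O(n^2\log n)$ slots. With the same contention rules, no diffuse access probability that is nondecreasing in age approaches the optimum. With $K\ge2$ mini slots, the optimal AoI of diffuse policies asymptotically exceeds $n/2$ by between $2^{-K-2}n$ and $(1-1/e)^Kn$.

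## I. Introduction

The Age of Information [2] measures how stale a receiver's knowledge of a source is. When many simple devices share a channel, one would like to keep it small with a fixed random access rule that needs neither a schedule nor continuous listening.

Slotted ALOHA gives an average AoI of about $en$ [3]. Silencing the sources whose age is below a threshold [4], [5] lowers this to $1.4169n$ [6]. MiSTA [1] adds one mini slot, in which contenders send a beacon before committing to a data transmission, and reaches $0.9641n$. A maximum throughput of $q$ forces an AoI of at least $n/(2q)$ [7]. This bound is $1.3591n$ for Threshold ALOHA and $0.9408n$ for MiSTA (it appears as $0.9407n$ in [1], where $q$ is rounded first).

Neither policy meets its bound. To come close, a source must be served soon after crossing the threshold, so it must contend aggressively. The network then acquires a congested operating point, which eventually dominates the steady state.

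Two ways around this are known. The thinning method of [7] obtains $n/(2q)$ on top of a stabilized access protocol, which in the case of ALOHA has every source track the channel feedback. The protocols of [8] and [9] transmit with probability one at an exact age and lock into a collision-free cycle, with AoI as low as $(n+1)/2$. They need a sample to be ready in a prescribed slot. We study the regime of [1] and [6], where access probabilities vanish, and show that a fixed function of a source's own age reaches the throughput bound.

Our contributions are as follows.

- We add a timeout to the threshold policy. For every contention rule with a single-peaked throughput curve and a mild tail condition, the AoI comes within a factor $1+\varepsilon$ of the throughput bound for large $n$ (Theorem 1).
- We show that no diffuse policy makes better use of one mini slot than MiSTA's contention rule. The optimal scaling is therefore exactly $\frac12e^{1-1/e}n$, and it is $en/2$ without mini slots (Theorem 2).
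- For the same class of rules, we show that diffuse access probabilities that are nondecreasing in age stay a constant factor above the bound (Proposition 2). We also show that the congested solution of the usual fixed-point equation cannot be removed without such a loss (Proposition 3).
- For $K$ mini slots, we show that the optimal excess of diffuse policies over $n/2$ is $2^{-\Theta(K)}n$ (Theorem 3). Seven mini slots give less than $0.522n$ asymptotically, whereas [1] reports $0.531n$ with 32.

Backing off after prolonged failure is a classical idea [10]. The difficulty here is that AoI charges a long absence quadratically, so the back-off must be too rare to eliminate congested operating points. We instead use a coupling to show that the network cannot remain at one.

Section II gives the model. Section III analyzes the policy and proves the lower bounds. Section IV treats several mini slots, and Section V concludes.

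## II. System Model

There are $n$ sources and one access point. Each slot $t=0,1,\dots$ consists of $K$ mini slots followed by a data slot. A source that sends a beacon in a mini slot is acknowledged if and only if no other source does so. A silent source learns nothing from that mini slot.

If exactly one source transmits in the data slot, it delivers a fresh sample and is told so. We then write $X_t=1$, and otherwise $X_t=0$. The age of source $i$ satisfies $A_i[t+1]=1$ if $i$ delivers in slot $t$, and $A_i[t+1]=A_i[t]+1$ otherwise. Initial ages are arbitrary positive integers. The average AoI is

$$\Delta=\limsup_{T\to\infty}\frac1{nT}\sum_{t<T}\sum_{i=1}^n\mathbb E A_i[t].$$

A *plan* specifies a source's transmissions within one slot as a function of the acknowledgments it has received in that slot. There are finitely many plans. A plan that never transmits is *idle*.

**Definition 1.** A sequence of policies, indexed by $n$, is *diffuse* if there is $\rho_n\to0$ such that, given the history of the network before any slot, the sources choose their plans independently and each chooses a non-idle plan with probability at most $\rho_n$. Let $a_K$ be the infimum of $\limsup_n\Delta/n$ over diffuse sequences.

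The probabilities may depend on identities, on time and on the whole history.

Some restriction of this kind is needed even for the lower bound in [1, Proposition 4]. Run MiSTA with threshold $n$, beacon probability $\tau_1=1$ and second-attempt probability $0<\tau_2<1$. Eventually $n-1$ consecutive slots succeed. From then on exactly one source is active in each slot, and the AoI is $(n+1)/2$.

Our upper bounds use a much smaller class. A source of age $a$ *attempts* with probability $\pi(a)$, and $\pi$ is called the *age profile*. All attempters run the same *contention rule* with fresh randomness. Let $\sigma_j$ be the probability of a delivery when there are $j$ attempters, so that $\sigma_0=0$. The throughput curve is

$$Q(G)=\mathbb E\sigma_P,\qquad P\sim\mathrm{Poisson}(G).$$

Since $Q'(G)=\mathbb E[\sigma_{P+1}-\sigma_P]$, we have $|Q'|\le1$.

A sum of independent Bernoulli$(p_i)$ variables is within total variation distance $\max_ip_i$ of the Poisson law with the same mean [11]. Hence, in every state,

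$$\Big|\Pr(X_t=1\mid\text{past})-Q\Big(\sum_i\pi(A_i[t])\Big)\Big|\le\sup_a\pi(a).\tag{1}$$

**Definition 2.** A contention rule is *regular* if $\sigma_1>0$ and

1. there is $G^*>0$ with $Q'>0$ on $(0,G^*)$ and $Q'<0$ on $(G^*,\infty)$;
2. there are $j_0\ge1$ and $c_0\in(0,1]$ with $\sigma_{j_0}>0$ and $\sigma_{j+1}\le(1-c_0)\sigma_j$ for all $j\ge j_0$.

We write $q^*=Q(G^*)$. Note that $q^*<1$ and that $Q(G)\to0$ as $G\to\infty$.

In the ALOHA rule, every attempter sends data. In the MiSTA rule, every attempter sends a beacon. It then sends data with probability one if acknowledged, and with probability $\tau_2$ otherwise.

**Proposition 1.** *The ALOHA rule is regular with $q^*=1/e$. The MiSTA rule with $\tau_2=(e-1)/(2e-1)$ is regular with $q^*=e^{1/e-1}$.*

*Proof.* For ALOHA, $Q(G)=Ge^{-G}$ and we take $j_0=c_0=1$.

For MiSTA, $\sigma_1=1$ and $\sigma_j=j\tau_2(1-\tau_2)^{j-1}$ for $j\ge2$, which gives condition 2. Also $Q(G)=\tau_2Ge^{-\tau_2G}+(1-\tau_2)Ge^{-G}$, so

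$$Q'(G)=\tau_2(1-\tau_2G)e^{-\tau_2G}+(1-\tau_2)(1-G)e^{-G}.$$

On $[0,2]$ this is strictly decreasing, and it vanishes at $G^*=2-1/e$. On $[2,3]$ the first term is below $0.05$ and the second is below $-0.06$. Beyond $3$ both terms are negative. Substituting $G^*$ gives $q^*$. ∎

## III. MiSTA with a Timeout

Fix a regular rule and a target throughput $\theta\in(0,q^*)$. Set

$$\Gamma=\lceil n/\theta\rceil,\quad L=\Gamma-1,\quad w=\Big\lceil\frac n{\ln^2n}\Big\rceil,\quad p=\frac{\ln^4n}n,\quad\delta=\frac1{20nL}.$$

The *timeout policy* has the age profile

$$\pi(a)=\begin{cases}0,&a<\Gamma&\text{(asleep)},\\ p,&\Gamma\le a<\Gamma+w&\text{(active)},\\ \delta,&a\ge\Gamma+w&\text{(parked)}.\end{cases}$$

A source *times out* when it passes from active to parked. Let $m_t$ be the number of active sources in slot $t$, and call $pm_t$ the *load*.

For the analysis, fix $\theta_0\in(\theta,q^*)$ and $H>G^*$ with $Q(H)>\theta_0$. In Sections III-A to III-C and the Appendix, $n$ is sufficiently large. Constants depend only on the rule, $\theta$, $\theta_0$ and $H$.

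### A. Leaving the Congested Region

Let $g(m)=\mathbb E\sigma_B$, where $B\sim\mathrm{Bin}(m,p)$. This is the delivery probability when $m$ sources are active and no parked source attempts.

**Lemma 1.** *There is $c>0$ such that $g(m+1)\le e^{-cp}g(m)$ whenever $pm\ge H$.*

*Proof.* We have $g(m+1)-g(m)=p\,\mathbb E[\sigma_{B+1}-\sigma_B]$, so it suffices to show that $\mathbb E[\sigma_{B+1}-\sigma_B]\le-c\,\mathbb E\sigma_B$. By condition 2,

$$\mathbb E[\sigma_{B+1}-(1-c_0/2)\sigma_B]\le\Pr(B<j_0)-\tfrac12c_0\sigma_{j_0}\Pr(B=j_0).$$

For $1\le j\le j_0<pm$, we have $\Pr(B=j-1)/\Pr(B=j)\le j_0/(pm-j_0)$. The right side above is therefore negative once $pm$ exceeds a constant $G_1$.

For $H\le pm\le G_1$, Poisson approximation gives $\mathbb E[\sigma_{B+1}-\sigma_B]=Q'(pm)+O(p)$. This is below a negative constant, while $\mathbb E\sigma_B\le1$. ∎

Thus, above load $H$, one extra delivery makes further deliveries more likely. Two copies of the network therefore separate, and at least one must either drain or starve.

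**Lemma 2.** *From any state at time $s$, with probability at least $1/5$, either $pm_t\le H$ for some $t\in[s,s+L]$ or some source times out by time $s+L$.*

*Proof.* Call this event *progress*. Silencing the parked sources changes its probability by at most $n\delta L=1/20$. It suffices to prove the bound $1/4$ for the silenced network.

Run two copies of that network from the given state, and stop when either makes progress or $L$ slots have passed. Let $m$ and $m'$ be their current numbers of active sources. Couple the copies as follows.

- If $m=m'$, decide independently in each copy whether there is a delivery.
- If $m\ne m'$, compare one common uniform variable with $g(m)$ and with $g(m')$.

In each copy the delivering source is uniform among the active ones, so each copy has the correct law.

A source that delivers during these $L$ slots does not wake up during them. Both copies therefore see the same activations. Until we stop, $D=|m-m'|$ is the difference between their numbers of deliveries.

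Call a slot *joint* if both copies deliver and *single* if exactly one does. By Lemma 1, when $D\ge1$ the copy with fewer active sources delivers whenever the other does. Hence all single slots favor the same copy, and each raises $D$ by one. In particular, at most one single slot occurs at each value of $D$.

Given the past, the ratio of the probability of a joint slot to that of a single slot is $O(1)$ when $D=0$, because $g\le q^*+p$. When $D=d\ge1$ and $m$ is the larger count, the ratio is

$$\frac{g(m)}{g(m-d)-g(m)}\le\frac1{e^{cpd}-1}\le\frac1{cpd}.$$

Let $J$ be the number of joint slots up to the stopping time. Summing over slots, and then over $d\le n$, gives

$$\mathbb EJ\le O(1)+\sum_{d=1}^n\frac1{cpd}=O\Big(\frac{\ln n}p\Big).$$

Suppose that neither copy makes progress. Consider $\lfloor L/w\rfloor$ disjoint intervals of $w$ slots. More than $H/p$ sources are active at the start of each interval. All of them deliver within it, since none times out. The copy with fewer deliveries has exactly $J$ of them, so

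$$J\ge\Big\lfloor\frac Lw\Big\rfloor\frac Hp=\Omega\Big(\frac{\ln^2n}p\Big).$$

By Markov's inequality, this has probability at most $1/2$. The two copies have the same law, so each makes progress with probability at least $1/4$. ∎

**Corollary 1.** *Let $T_0=14nL\lceil5\log_2n\rceil$. From any state, with probability at least $1-n^{-5}$, the load is at most $H$ at some time within $T_0$ slots.*

*Proof.* Divide time into blocks of $L$ slots. Let $\nu$ be the index of the first block in which the load is at most $H$ at some time, endpoints included. Give each block a score equal to its net increase in the number of parked sources, plus one if it is block $\nu$.

In expectation, at most $n\delta L=1/20$ parked sources deliver in a block. By Lemma 2, each block up to $\nu$ therefore has conditional expected score at least $1/5-1/20=3/20$. Every partial sum of the scores is at most $n+1$. Hence $\mathbb E\nu\le20(n+1)/3\le7n$, and $\Pr(\nu>14n)\le1/2$. Repeat this argument $\lceil5\log_2n\rceil$ times. ∎

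### B. Behavior After the Load Has Dropped

A drop in the load produces a burst of deliveries. These sources wake up together $\Gamma$ slots later and might congest the channel again. The next lemma excludes this.

**Lemma 3.** *For every initial state, the following holds with probability at least $1-n^{-5}$. If $pm_v\le H$ for some $v\in[n^2,n^3/4]$, then $pm_t<G^*$ for all $t\in[v+n^2,n^3/2]$.*

*Proof.* See the Appendix. ∎

### C. Average AoI in Large Networks

**Theorem 1.** *Fix a regular rule and $\theta\in(0,q^*)$. For large $n$ there is $T=O(n^2\log n)$ such that, under the timeout policy and from every initial state,*

$$\Pr\Big(\max_iA_i[t]\ge\Gamma+w\Big)\le n^{-3}\qquad\text{for all }t\ge T.\tag{2}$$

*Moreover,*

$$\Delta\le\frac n{2\theta}+O\Big(\frac n{\ln^2n}\Big).$$

*Proof.* Let $T_1=2n^2+T_0$. Apply Corollary 1 at time $n^2$, and then Lemma 3. With probability at least $1-2n^{-5}$, the load is below $G^*$ throughout $[T_1,n^3/2]$. Call this event $E$.

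In a slot with load below $G^*$, a given attempter is alone and delivers with probability at least

$$\sigma_1(1-p)^{m_t}(1-\delta)^n\ge s_0:=\tfrac12\sigma_1e^{-G^*}.$$

Set $T=T_1+\Gamma+w+\lceil5\ln n/(s_0\delta)\rceil$, which is $O(n^2\log n)$. If $E$ holds and $A_i[T]\ge\Gamma+w$, then one of two things has happened.

- Source $i$ did not deliver in $[T_1,T)$. It then failed in at least $5\ln n/(s_0\delta)$ slots in which its delivery probability was at least $s_0\delta$. This has probability at most $n^{-5}$.
- Source $i$ delivered in some slot of $[T_1,T)$ and then failed in all $w$ of its next active slots. This has probability at most $Te^{-s_0pw}\le n^{-5}$, since $pw\ge\ln^2n$.

A union bound gives (2) for $t=T$. The initial state was arbitrary, so the Markov property gives (2) for all $t\ge T$.

Between consecutive deliveries of a source, its ages below $\Gamma+w$ form an initial segment of $1,2,\dots,\Gamma+w-1$. They contribute at most $(\Gamma+w)/2$ to its time average.

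For larger ages, (2) shows that from any state a source delivers within $T$ slots with probability at least $1-n^{-3}$. Thus $\Pr(A_i[t]>jT)\le n^{-3j}$ whenever $jT\le t$. Together with (2) and $A_i[t]\le A_i[0]+t$, this gives

$$\limsup_{t\to\infty}\mathbb E\big[A_i[t]\,\mathbf 1\{A_i[t]\ge\Gamma+w\}\big]\le Tn^{-3}+\sum_{j\ge1}(j+1)Tn^{-3j}=o(1).$$

Hence $\Delta\le(\Gamma+w)/2+o(1)$. ∎

### D. A Lower Bound for All Diffuse Policies

We first recall the throughput bound of [7] in the form we need. A source has age $a\le t$ at time $t$ only if it delivered in slot $t-a$. Suppose that $\Pr(X_t=1)\le q$ for all large $t$. For each fixed $a$, the expected fraction of sources of age $a$ is then eventually at most $q/n$. Therefore

$$\Delta\ge\sum_{a\ge0}(1-aq/n)_+\ge\frac n{2q}.\tag{3}$$

Let $q_K$ be the supremum of the delivery probability when the numbers of sources using the non-idle plans are independent Poisson variables with arbitrary means.

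**Lemma 4.** *Under a diffuse policy, $\Pr(X_t=1\mid\text{past})\le q_K+O_K(\sqrt{\rho_n})$. Consequently $a_K\ge1/(2q_K)$.*

*Proof.* Two sources with the same plan act identically and are never acknowledged. The outcome of a slot therefore depends only on the plan counts truncated at two.

Call a non-idle plan *light* if its mean count is at most $\rho_n^{-1/2}$. Let $p_i\le\rho_n$ be the probability that source $i$ picks a light plan. As in [12], replace this Bernoulli choice by a Poisson$(p_i)$ number of independent choices. The counts of the light plans become independent Poisson variables, and the coupling fails with probability at most $\sum_ip_i^2=O_K(\sqrt{\rho_n})$.

By Chebyshev's inequality, each other non-idle plan has count at least two with probability $1-O(\sqrt{\rho_n})$. The same holds for a Poisson variable with that mean. This proves the first claim, and (3) gives the second. ∎

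**Theorem 2.** *The optimal AoI scalings of diffuse policies are $a_0=e/2$ and $a_1=\frac12e^{1-1/e}$.*

*Proof.* The timeout policy is diffuse. The upper bounds follow from Proposition 1 and Theorem 1 by letting $\theta\uparrow q^*$. Clearly $q_0=\max_xxe^{-x}=1/e$. By Lemma 4, it remains to show that $q_1\le e^{1/e-1}$.

With one mini slot, the non-idle sources form three independent Poisson groups:

- those that beacon and send no data if unacknowledged, with mean $x$;
- those that send data without a beacon, with mean $y$;
- those that beacon and send data if unacknowledged, with mean $z$.

Put $h=y+z$. If the number of beacons is not one, a delivery occurs exactly when the last two groups contain one source in total. This case contributes $he^{-h}-(z+xy)e^{-h-x}$.

If there is exactly one beacon, its sender's decision is independent of the second group. A delivery then has conditional probability at most $e^{-y}\max(1,y)$. The total delivery probability is thus at most

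$$he^{-h}+\big[(x+z)\max(1,y)-z-xy\big]e^{-h-x}.$$

If $y\le1$, the bracket is at most $x$. The total is then at most $(h+1/e)e^{-h}\le e^{1/e-1}$.

If $y>1$, the bracket is $z(y-1)\le(h-1)^2/4$, with $h>1$. The total is then at most $e^{-1}+e^{-3}<e^{1/e-1}$. ∎

| Mini slots | Threshold policy | Optimum over diffuse policies |
|---|---|---|
| 0 | 1.4169 [6] | $e/2\approx1.3591$ |
| 1 | 0.9641 [1] | $\frac12e^{1-1/e}\approx0.9408$ |

*Table I. Limiting values of $\Delta/n$.*

For sporadic traffic, the restriction to diffuse policies is automatic. Suppose that a source obtains a sample in each slot independently with probability $\rho_n$, cannot store it, and uses the channel only in such slots. If $\ln^4n/n\le\rho_n\to0$, then every decentralized policy is diffuse, and the timeout policy can be implemented by discarding samples. In that model, Theorem 2 gives the optimum over all decentralized policies.

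### E. Limits of Simpler Age Profiles

It may seem wrong for the stalest sources to contend the least. However, some decrease with age is necessary.

**Proposition 2.** *For each regular rule there is $\kappa>0$ such that every sequence of nondecreasing age profiles with $\sup_a\pi(a)\to0$ has $\liminf_n\Delta/n\ge(1+\kappa)/(2q^*)$.*

*Proof.* By (1), the delivery probability never exceeds $q'=q^*+\sup_a\pi(a)$. Put $\ell=n/q'$ and $R=\lceil2n/q^*\rceil$. Let $\alpha_0>2G^*$ be a large constant depending only on the rule.

*Case 1: $\pi(R)\le\alpha_0/n$.* For $t>R$, let $\mu_t$ be the expected fraction of sources older than $5\ell/4$. Each age up to $R$ carries an expected fraction of at most $1/\ell$. The expected average age is therefore at least

$$(1-\mu_t)^2\ell/2+5\mu_t\ell/4\ge\ell/2+\mu_t\ell/4.$$

The ages in $(3\ell/4,5\ell/4]$ carry an expected fraction of at least $1/4-\mu_t$. Such a source makes no attempt in the next $j=\lceil\ell/2\rceil$ slots with probability at least $\beta=(1-\alpha_0/n)^j$. Thus $\mu_{t+j}\ge\beta(1/4-\mu_t)$, and so $\mu_t+\mu_{t+j}\ge\beta/4$. Averaging over $t$ gives $\Delta\ge(1+\beta/16)\ell/2$, where $\beta$ is bounded away from zero.

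*Case 2: $\pi(R)>\alpha_0/n$.* For $t\ge R$, let $S_t$ count the deliveries in the $R$ slots before $t$. If $S_t<n/2$, at least $n/2$ sources are older than $R$. By (1), the delivery probability is then at most $\xi=2Q(\alpha_0/2)$ for large $n$.

From any state, a block of $R$ slots has no delivery with probability at least $b^R$, where $b=(1-q^*)/2$. Let $M=\lceil nb^{-R}\rceil$ and $t\ge MR$. With probability at least $1-e^{-n}$, one of the $M$ blocks preceding $t$ has no delivery.

If nevertheless $S_t\ge n/2$, consider the first time after that block at which $S$ reaches $n/2$. The preceding $R$ slots contain at least $n/2$ deliveries, each made in a slot with delivery probability at most $\xi$. A union bound over that time and the positions of these deliveries gives

$$\Pr(S_t\ge n/2)\le e^{-n}+MR\,2^R\xi^{n/2}.$$

Choose $\alpha_0$ so large that this tends to zero and $\xi<q^*/3$. Then $\Pr(X_t=1)\le q^*/2$ for all large $t$, and (3) gives $\Delta\ge n/q^*$. ∎

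The next result concerns the fixed-point approximation rather than the Markov chain. In that approximation, attempts at load $G$ succeed independently with probability $s(G)=Q(G)/G\in(0,1)$. Let $Y_G$ be the resulting time between deliveries of a source. An *operating point* is a solution of $Q(G)\,\mathbb EY_G=n$, and its *predicted AoI* is $\mathbb E[Y_G(Y_G+1)]/(2\mathbb EY_G)$. For MiSTA, the operating points correspond in the limit to the roots of the function $f$ in [1].

**Proposition 3.** *For each regular rule there is $\kappa'>0$ with the following property. For every $n$ and every age profile bounded away from zero at large ages, the largest operating point has predicted AoI at least $(1+\kappa')n/(2q^*)$.*

*Proof.* Let $G_0$ be the largest operating point. The function $Q(G)\mathbb EY_G$ is continuous. It is at least $G$, because $Y_G$ is at least the number of attempts. Hence it is at least $n$ for all $G\ge G_0$.

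The variable $Y_G$ is the time of the $N$th attempt, where $N$ is geometric with parameter $s(G)$. The attempt times are independent of $N$, and their law does not depend on $G$.

Fix $G_1>G^*$ so close to $G^*$ that $(1-s(G_1))^2<1-s(G^*)$. Let $\Lambda$ be the likelihood ratio of $N$ at load $G_1$ with respect to load $G_0$. There are a neighborhood $I$ of $G^*$, lying below $G_1$, and constants $\varepsilon,C>0$ such that every $G_0\in I$ satisfies $Q(G_0)\ge(1+\varepsilon)Q(G_1)$ and $\mathbb E\Lambda^2\le C$. Indeed, $\mathbb E\Lambda^2$ is a geometric series with ratio $(1-s(G_1))^2/(1-s(G_0))$.

For $G_0\in I$, the Cauchy–Schwarz inequality, used as in [13], gives

$$\varepsilon\,\mathbb EY_{G_0}\le\mathbb EY_{G_1}-\mathbb EY_{G_0}=\operatorname{Cov}(\Lambda,Y_{G_0})\le\sqrt{C\operatorname{Var}Y_{G_0}}.$$

The predicted AoI is then at least $(1+\varepsilon^2/C)n/(2q^*)$. For $G_0\notin I$, it is at least $n/(2Q(G_0))$, and $Q(G_0)$ is bounded away from $q^*$. ∎

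So a profile that is nearly optimal at one operating point always has another at a higher load. An analysis that relies on a unique operating point could not have given Theorem 1.

## IV. An Extension to Several Mini Slots

For $K\ge2$ we use the familiar device of letting the first winner hold the channel. Each attempter beacons in one uniformly chosen mini slot. If it is acknowledged, it also beacons in all later mini slots and sends data. Otherwise it stays silent for the rest of the slot.

**Theorem 3.** *For every $K\ge2$, the optimal AoI scaling of diffuse policies satisfies*

$$\frac1{2(1-2^{-K-1})}\le a_K\le\frac1{2(1-(1-1/e)^K)}.$$

*In particular, $2^{-K-2}\le a_K-\frac12\le(1-1/e)^K$.*

*Proof.* Under the rule above, the first acknowledged source prevents all others from being acknowledged. A delivery therefore occurs exactly when some mini slot is chosen by a single attempter. Hence

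$$Q(G)=1-\big(1-(G/K)e^{-G/K}\big)^K.$$

Condition 1 of Definition 2 holds with $G^*=K$ and $q^*=1-(1-1/e)^K$. We have $\sigma_1=1$, and inclusion–exclusion gives $\sigma_j\sim j(1-1/K)^{j-1}$ as $j\to\infty$, so condition 2 holds as well. Theorem 1 gives the upper bound.

For the lower bound we use a halving argument of the kind known for locally thin set families [14]. Split the Poisson population that defines $q_K$ into two independent, identically distributed halves. For each half, record which of the $K$ mini slots and the data slot would be used by at least one of its members if nobody were acknowledged.

The two records are independent and identically distributed in $\{0,1\}^{K+1}$, so they agree with probability at least $2^{-K-1}$. If they agree, induction along the slot shows that each of its $K+1$ parts has either no transmitter or at least two. Thus $q_K\le1-2^{-K-1}$, and Lemma 4 applies.

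The last assertion follows because $(1-1/e)^K\le1/2$. ∎

For $K=7$, the upper bound is below $0.522$.

## V. Conclusion

A timeout closes the gap between MiSTA and its throughput bound, and no diffuse policy with one mini slot and the same feedback does better. The same modification brings Threshold ALOHA to $en/2$ with private acknowledgments alone.

These results are asymptotic. The parameters were chosen to keep the proofs short, and we make no claim about networks of moderate size. We have not determined $a_K$ exactly for $K\ge2$, and we do not know whether the settling time can be made nearly linear in $n$.

## Appendix: Proof of Lemma 3

We use a Lyapunov–Krasovskii functional, a standard tool for delay equations.

**Dynamics.** Let $R_t$ indicate a delivery by a parked source in slot $t$, and let $Z_t$ count the timeouts at the end of that slot. For $t\ge t_0:=\Gamma+w$, the sources that are not parked have distinct ages. Hence $Z_t\le1$ and

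$$m_{t+1}-m_t=X_{t-L}-X_t+R_t-Z_t\in[-2,1].\tag{4}$$

Write $Q_t=Q(pm_t)$. By (1), $\Pr(X_t=1\mid\text{past})=Q_t+O(p)$. Also $\Pr(R_t=1\mid\text{past})\le n\delta=O(1/n)$. Azuma's inequality and a union bound show that, with probability at least $1-n^{-5}$, every interval $I\subset[0,n^3]$ of at most $2L$ slots satisfies

$$\Big|\sum_{t\in I}(X_t-Q_t)\Big|\le n^{0.6},\qquad\sum_{t\in I}R_t\le n^{0.6}.\tag{5}$$

Assume (5). The rest of the proof is deterministic and concerns times in $[t_0,n^3]$.

**The functional.** Put

$$u(G)=(Q(G)-\theta_0)_+,\qquad U(G)=\int_0^Gu(x)\,dx,\qquad u_t=u(pm_t).$$

The function $u$ is 1-Lipschitz, has bounded support, and is unimodal with its peak at $G^*$. Define

$$F_t=\frac{U(pm_t)}p+\frac12\sum_{i=1}^Lu_{t-i}^2,$$

$$d_t=\tfrac12(u_t-u_{t-L})^2+u_t(\theta_0-Q_{t-L})_++u_tZ_t.$$

Then $0\le F_t=O(n)$ and $d_t\ge0$. By (4) and Taylor's theorem,

$$F_{t+1}-F_t\le u_t(X_{t-L}-X_t+R_t-Z_t)+\tfrac12(u_t^2-u_{t-L}^2)+2p.$$

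We have $u_tQ_t=u_t(\theta_0+u_t)$ and $Q_{t-L}=\theta_0+u_{t-L}-(\theta_0-Q_{t-L})_+$. The right side therefore equals

$$-d_t+u_t\big[(X_{t-L}-Q_{t-L})-(X_t-Q_t)+R_t\big]+2p.$$

Since $|u_{t+1}-u_t|\le2p$, summation by parts and (5) bound the sum of the last two terms over at most $2L$ slots by $O(n^{0.6}\ln^4n)$. Splitting a longer interval into such pieces, we obtain, for $s\le t$,

$$F_t\le F_s-\sum_{j=s}^{t-1}d_j+\Big\lceil\frac{t-s}{2L}\Big\rceil n^{2/3}.\tag{6}$$

**High throughput forces dissipation.** Let $\eta=n^{-1/100}$. We claim that

$$u_s\ge\eta\quad\Longrightarrow\quad W:=\sum_{j=s}^{s+L-1}d_j\ge\frac{u_s^2}{72p^2L}.\tag{7}$$

Each source delivers at most once in $L$ consecutive slots, while $\theta_0L-n=\Omega(n)$. By (5), $Q_j$ cannot exceed $\theta_0$ throughout $[s,s+L)$. So there is a first $s'\in(s,s+L)$ with $u_{s'}\le u_s/2$.

The Lipschitz bound gives $|m_{s'}-m_s|\ge u_s/(2p)$. By (4) and (5),

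$$\sum_{j=s}^{s'-1}\big(|Q_{j-L}-Q_j|+Z_j\big)\ge\frac{u_s}{2p}-3n^{0.6}\ge\frac{u_s}{3p}.$$

For these $j$ we have $u_j>u_s/2$ and $|Q_{j-L}-Q_j|\le|u_j-u_{j-L}|+(\theta_0-Q_{j-L})_+$. By the Cauchy–Schwarz inequality, the sum on the left is at most $\sqrt{2LW}+2W/u_s$. One of these two terms is at least $u_s/(6p)$. Since $pL\ge1$, either case gives (7).

**Calm times.** Call $t$ *calm* if $u_j\le\eta$ for all $j\in[t-L,t]$. If $s+L$ is not calm, (6) and (7) give $F_{s+2L}\le F_s-n^{0.975}$. Since $0\le F=O(n)$, every interval of length $n^{1.03}$ contains a calm time.

At a calm time $t$, the sum in $F_t$ is $O(n^{0.98})$. Moreover $pm_t\notin[G^*,H]$, because $u\ge u(H)>\eta$ on that interval. By the unimodality and bounded support of $u$, a calm time is of one of two kinds:

- *low:* $pm_t<G^*$ and $F_t=O(n^{0.99})$;
- *high:* $pm_t>H$ and $F_t=U(\infty)/p+O(n^{0.99})$.

From a low calm time up to and including the next calm time, (6) gives $F_t=O(n^{0.99})<U(G^*)/p$. The load therefore stays below $G^*$, and the next calm time is also low. By induction, the load stays below $G^*$ from any low calm time until time $n^3/2$.

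**Reaching a low calm time.** Suppose that $pm_v\le H$ with $v\in[n^2,n^3/4]$. Let $s$ be the last calm time not after $v$. If $s$ is low, we are done.

Otherwise, let $v'\in(s,v]$ be the first time after $s$ with $pm_{v'}\le H$. By (4), $pm_{v'}\ge H-2p\ge G^*$, so $u_{v'}\ge u(H)$. Let $s'$ be the first calm time not before $v'+L$. Then $s'-s=O(n^{1.03})$, and (6) and (7) give

$$F_{s'}\le\frac{U(\infty)}p+O(n^{0.99})-\Omega\Big(\frac n{\ln^8n}\Big).$$

Thus $s'$ cannot be high. It is a low calm time with $s'\le v+n^2$, which proves the lemma. ∎
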